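\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}
\newtheorem{quest}[defi]{Question}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\NNZ}{\mathbb{N}_0}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\vp}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Musat}{\mathcal{MU}}
\newcommand{\mvd}{\mu\mathrm{vd}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\nfc}{fc}
\DeclareMathOperator{\nM}{nM}

\begin{document}

\title{Satisfiability beyond bounded deficiency:\\surplus, height and full clauses}
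\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the tractability of SAT for bounded deficiency to classes in which the deficiency is unbounded. The \emph{deficiency} $\delta$ of a boolean clause-set is the number of clauses minus the number of variables, and $\delta^*$ is its maximum over all sub-clause-sets. Szeider's algorithm decides satisfiability in time $2^{\delta^*}\ell^{O(1)}$, where $\ell$ is the input size.

We show that time $2^{\delta-\sigma}\ell^{O(1)}$ suffices. Here the \emph{surplus} $\sigma$ is the minimum, over the non-empty sets $V$ of variables, of the number of clauses meeting $V$ minus $\abs V$. In particular SAT is decidable in polynomial time whenever $\sigma=\delta$, however large this value is.

This is the first level of a hierarchy. Repeatedly choose a variable and delete all clauses containing it, so that each step lowers $\delta^*$, and stop once $\delta^*\le a$. The \emph{height} $h_a$ is the largest possible number of steps. Our main theorem solves SAT in time $2^a\ell^{O(h_a+1)}$, for every $a\ge0$. Lean kernels are computed within the same bound. Parameterised by $h_0$, SAT is W[1]-hard.

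As an application, minimal unsatisfiability is decidable in polynomial time for the clause-sets whose minimum variable degree is at least their deficiency. These include, for all deficiencies at once, the extremal clause-sets for the four fundamental quantities of Kullmann and Zhao. We also prove their conjecture that a non-trivial autarky can be found in polynomial time whenever $\sigma\ge1$ and the minimum variable degree exceeds the non-Mersenne number $\nM(\sigma)$.
\end{abstract}

\noindent\textbf{\textit{Keywords}} SAT, deficiency, surplus, full clauses, minimum variable degree, minimal unsatisfiability, autarkies, lean kernel, non-Mersenne numbers, fixed-parameter tractability

\tableofcontents

\section{Introduction}
\label{sec:intro}

The deficiency measures how far a conjunctive normal form is from being satisfiable by a matching, and the known SAT algorithms for this parameter pay for every unit of it. We show that deficiency which can only be realised by using all variables together costs just a polynomial factor. The same holds if the deficiency is built up in a bounded number of such layers.

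The notions needed are few. For a clause-set $F$ with $c(F)$ clauses and $n(F)$ variables, the deficiency is $\delta(F)=c(F)-n(F)$, and $\delta^*(F)=\max_{G\sse F}\delta(G)$. The surplus $\sigma(F)$ is the largest integer $s$ such that every non-empty set $V$ of variables of $F$ meets at least $\abs V+s$ clauses. We write $\mvd(F)$ for the least number of occurrences of a variable, and $\nfc(F)$ for the number of \emph{full} clauses, those containing all variables. So $\sigma(F)\le\delta(F)$, $\sigma(F)<\mvd(F)$ and $\nfc(F)\le\mvd(F)$.

Adding a full clause raises both $\delta$ and $\sigma$ by one, so that $\delta-\sigma$ does not notice full clauses. But $\delta-\sigma$ can be small without any full clause. For example, take clauses $C_1,\dots,C_{n+k}$, and let variable $i\in\set{1,\dots,n}$ occur in $C_i,\dots,C_{i+k}$, with arbitrary signs. Then $\sigma=\delta=k$. We solve SAT for inputs of size $\ell$ in time
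\begin{equation}\label{eq:introsurplus}
  2^{\delta(F)-\sigma(F)}\cdot\ell^{O(1)}.
\end{equation}

The quantity $a=\delta(F)-\sigma(F)$ has the property that, after deleting the clauses containing any one variable, we are left with $\delta^*\le a$. More generally, for any $a\ge0$, let $h_a(F)$ be the largest number of such deletions which can be performed in succession, where each must lower $\delta^*$ and must start from $\delta^*>a$. Our main result is an algorithm with running time
\begin{equation}\label{eq:introheight}
  2^{a}\cdot\ell^{O(h_a(F)+1)}.
\end{equation}
The clause-sets with $\delta^*(F)\le a$ are exactly those with $h_a(F)=0$, and \eqref{eq:introsurplus} is the case $h_a(F)\le1$. Neither bound makes any assumption on the signs of the literals.

\subsection{Background}
\label{sec:background}

Every $F$ in the class $\Musat$ of minimally unsatisfiable clause-sets has $\delta(F)\ge1$ (\cite{AhLi86}). Polynomial-time SAT decision for fixed $\delta^*$ was obtained in \cite{Ku00} and \cite{FKS02}, and Szeider \cite{Sz04} improved the time to $2^{\delta^*(F)}\ell^{O(1)}$. After removing matching autarkies, which takes polynomial time, one has $\delta^*=\delta$ and (if variables remain) $\sigma\ge1$. So \eqref{eq:introsurplus} subtracts the surplus from Szeider's exponent. The surplus appears already in \cite{Sz04}, where it serves to ensure that splitting lowers $\delta^*$ by one. For autarkies and lean kernels in relation to the deficiency see \cite{Ku03}.

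Kullmann and Zhao \cite{KZ11,KZ14} proved that a clause-set without non-trivial autarkies satisfies $\mvd(F)\le\nM(\sigma(F))$, where $\nM(k)$ is the $k$-th positive integer not of the form $2^j-1$. Their proof passes through the clause-sets with $\sigma=\delta$, and it uses the non-constructive step of saturation. They conjectured that an autarky can nevertheless be found in polynomial time when the bound fails (\cite[Conjecture 4.3]{KZ11}, \cite[Conjecture 10.4]{KZ14}). The problem is restated in \cite{KZ15,Ku16}.

Our starting point is \cite{KZ15}. It studies the maxima of $\nfc(F)$ and $\mvd(F)$ for given deficiency $k$, over $\Musat$ and over the unsatisfiable hitting clause-sets. These ``four fundamental quantities'' are shown there to be at least the Smarandache primitive number $S_2(k)\ge k+1$. So every layer of $\Musat$ has elements with more full clauses than deficiency, and full clauses are proposed in \cite{KZ15} as a source of structure. We give this an algorithmic form: all such elements, over all layers, are recognised by one polynomial-time algorithm.

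The closest earlier algorithm for unbounded deficiency that we know is due to Savick\'y and Ku\v{c}era \cite{SK16}. They list the satisfying assignments of a \emph{matched} clause-set ($\delta^*=0$) with polynomial delay. This decides SAT for a matched clause-set together with any number of full clauses, which is a special case of $h_0\le1$. They also show that counting satisfying assignments is \#P-complete for matched clause-sets. So our classes are not covered by any polynomial-time method which also counts, unless $\mathrm{FP}=\#\mathrm{P}$.

\subsection{The method}
\label{sec:method}

We split on a variable which carries a large part of the deficiency. One of its two values, which we try first, then makes substantial progress. This resembles the splitting on frequent variables in \cite{FK96}, and so does the difficulty: the second value may make no progress. A long sequence of second values can even build up a large deficiency on a small set of variables.

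To prevent this we keep track of some satisfied clauses. If we only look for the first solution in the order of the search, then a variable with its second value must be the only reason why some clause is true. Such critical clauses are familiar from \cite{PPZ99} and from the enumeration of minimal transversals \cite{MU14}. Discarding a branch because its solutions can be moved to another branch is also the principle of \cite{HKSB17}. What we add is a matching test on the critical clauses, and its consequence for the deficiency. If the test does not discard the branch, then the critical clauses compensate for all second values, and only the first values have to be paid for (Lemma \ref{lem:key}). The height limits the number of first values on a path (Lemma \ref{lem:first}), and a weighting of the edges then bounds the size of the tree.

\subsection{Overview on results}
\label{sec:overview}

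Section \ref{sec:height} introduces the height, Section \ref{sec:tree} defines the search tree, and Section \ref{sec:size} bounds its size. Theorem \ref{thm:reduction} reduces $F$ to $\ell^{O(h_a+1)}$ instances of maximal deficiency $a+O(h_a\log\ell)$, and Theorem \ref{thm:main} is the bound \eqref{eq:introheight}. Among the applications, Theorem \ref{thm:surplus} is the bound \eqref{eq:introsurplus}, and Theorem \ref{thm:kernel} treats lean kernels. Theorem \ref{thm:autarky} settles the autarky conjecture; here we give a short direct argument, which also yields a new proof of the non-Mersenne bound. Theorem \ref{thm:mu} decides minimal unsatisfiability with parameter $\delta-\mvd$. Finally Theorem \ref{thm:hard} shows W[1]-hardness in the height.

\section{Preliminaries}
\label{sec:prelim}

We use $\NN=\set{1,2,\dots}$ and $\NNZ=\NN\cup\set0$. All variables are boolean. A clause is a finite set of literals without a complementary pair $x,\ol x$. Throughout, a \textbf{clause-set} is a finite indexed family of clauses, so repeated clauses are allowed and are counted. Subsets, unions and intersections refer to the indices. We write $\var(F)$ for the set of variables of $F$, and $n(F):=\abs{\var(F)}$, $c(F):=\abs F$. The size $\ell(F)$ is $2+c(F)+\sum_{C\in F}\abs C$.

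For a set $S$ of variables, $F-S$ consists of the clauses of $F$ containing no variable of $S$, and $\Gamma_F(S)$ consists of the other clauses. The restriction $F[S]$ arises from $\Gamma_F(S)$ by removing all literals with variable outside $S$. For a literal $x$, $F_x$ consists of the clauses of $F$ containing $x$. For a partial assignment $\vp$, the clause-set $\vp*F$ arises by removing the satisfied clauses and the false literals.

An \textbf{autarky} for $F$ is a partial assignment to variables of $F$ which satisfies every clause containing one of its variables. $F$ is \textbf{lean} if its only autarky is the trivial (empty) one. The \textbf{lean kernel} of $F$ consists of the clauses satisfied by no autarky. Every $F\in\Musat$ is lean: a non-trivial autarky leaves a proper, hence satisfiable, subset of $F$ untouched, and would extend to a satisfying assignment.

\subsection{The maximal deficiency}

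For a set $U$ of variables let
\[
  \delta_U(G):=c(G)-\abs{\var(G)\cap U},\qquad \delta_U^*(G):=\max_{G'\sse G}\delta_U(G')\ge0 .
\]
We drop the index if all variables are counted. By the defect form of Hall's theorem, $\delta^*_U(G)$ is the number of clauses missed by a maximum matching of clauses to variables from $U$ occurring in them. So it is computable in polynomial time. It rises by $0$ or $1$ if a clause is added to $G$, or if a variable is removed from $U$. If $\delta^*(G)=0$, then the matching yields a satisfying assignment.

A function $f$ on the subsets of $F$ is \emph{supermodular} if $f(A)+f(B)\le f(A\cup B)+f(A\cap B)$ always holds. The next two lemmas are standard in the theory of matching autarkies (\cite{AhLi86,FKS02,Ku03}).

\begin{lem}\label{lem:supermod}
  $\delta_U$ and $\delta^*_U$ are supermodular. The union of all $G'\sse G$ with $\delta_U(G')=\delta^*_U(G)$ again has this property.
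\end{lem}
\begin{prf}
The number of clauses is modular and $G\mapsto\abs{\var(G)\cap U}$ is submodular, so $\delta_U$ is supermodular. For $\delta^*_U$ apply this to maximising subsets of $A$ and of $B$. For the last assertion apply it to two maximising subsets of $G$.
\end{prf}

\begin{lem}\label{lem:extend}
  If $G\sse G'$, $\delta^*(G)=\delta^*(G')$, and $G$ is satisfiable, then $G'$ is satisfiable.
\end{lem}
\begin{prf}
Choose $N\sse G$ with $\delta(N)=\delta^*(G')$. For $B\sse G'\sm N$ we have $\delta(N\cup B)\le\delta(N)$, that is, $\abs{\var(B)\sm\var(N)}\ge c(B)$. By Hall's theorem $G'\sm N$ can be satisfied using only variables outside $\var(N)$. Combine this with a satisfying assignment of $N$.
\end{prf}

In particular, for $G\in\Musat$ every proper subset has smaller $\delta^*$, whence $\delta^*(G)=\delta(G)\ge1$. We use the following result as a black box.

\begin{thm}[\cite{Sz04}]\label{thm:szeider}
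  In time $2^{\delta^*(F)}\ell(F)^{O(1)}$ one can decide whether $F$ is satisfiable, and find a satisfying assignment if there is one.
\end{thm}
Repeated clauses cause no problem here, since deleting them does not raise $\delta^*$.

\subsection{The surplus}

For $n(F)>0$ the \textbf{surplus} and the \textbf{minimum variable degree} are
\[
  \sigma(F):=\min_{\es\ne V\sse\var(F)}\bigl(\abs{\Gamma_F(V)}-\abs V\bigr),\qquad
  \mvd(F):=\min_{v\in\var(F)}\abs{\Gamma_F(\set v)} .
\]
The function $V\mapsto\abs{\Gamma_F(V)}-\abs V$ is submodular. So it can be minimised in polynomial time, also over the sets containing one given variable and avoiding another. If $V$ attains the surplus, then $\sigma(F[V])=\delta(F[V])=\sigma(F)$.

\begin{lem}\label{lem:proper}
  If $G\sse F$ and $\var(G)\ne\var(F)$, then $\delta(G)\le\delta(F)-\sigma(F)$.
\end{lem}
\begin{prf}
For $V:=\var(F)\sm\var(G)$ we have $c(G)\le c(F)-\abs{\Gamma_F(V)}\le c(F)-\abs V-\sigma(F)$ and $n(G)=n(F)-\abs V$.
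\end{prf}

\section{The height}
\label{sec:height}

We first measure how much deficiency is lost by deleting the clauses which contain given variables. The height then counts how often such a loss can occur. In Sections \ref{sec:height} to \ref{sec:size} we consider a clause-set $F$ and a number $a\in\NNZ$.

\subsection{The loss function}

\begin{defi}\label{def:loss}
  For $G\sse F$ and a set $S$ of variables let
  \[
    \nu(G):=\max(\delta^*(G)-a,\,0),\qquad g_G(S):=\nu(G)-\nu(G-S).
  \]
  We call $g_G(S)$ the \textbf{loss} of $S$ in $G$, and write $g_G(w)$ for $g_G(\set w)$.
\end{defi}

\begin{lem}\label{lem:loss}
  Consider $G'\sse G\sse F$ and sets $S,T$ of variables.
  \begin{enumerate}
  \item $\nu$ is supermodular, and adding a clause raises it by $0$ or $1$.
  \item $0\le g_{G'}(S)\le g_G(S)$.
  \item $g_G(S\cup T)=g_G(S)+g_{G-S}(T)$. Thus $g_G$ is monotone and subadditive.
  \end{enumerate}
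\end{lem}
\begin{prf}
The function $f(z):=\max(z-a,0)$ is convex and non-decreasing. Let $z_0,z_1,z_2,z_3$ be the values of $\delta^*$ at $A\cap B$, $A$, $B$, $A\cup B$. Then $z_0\le z_1,z_2$ and $z_1+z_2-z_0\le z_3$, and so
\[
  f(z_1)+f(z_2)\le f(z_0)+f(z_1+z_2-z_0)\le f(z_0)+f(z_3).
\]
This gives Part 1. Applying it to $G'$ and $G-S$ yields $\nu(G')+\nu(G-S)\le\nu(G)+\nu(G'-S)$, which gives Part 2. The equation in Part 3 holds by definition, and the rest follows by Part 2.
\end{prf}

\subsection{Descending sequences}

\begin{defi}\label{def:height}
  A sequence $w_1,\dots,w_m$ of variables is \textbf{$a$-descending} for $F$ if for all $1\le j\le m$ we have
  \[
    \delta^*(F-\set{w_1,\dots,w_{j-1}})>\max\bigl(a,\ \delta^*(F-\set{w_1,\dots,w_j})\bigr),
  \]
  or equivalently $g_{F-\set{w_1,\dots,w_{j-1}}}(w_j)>0$. The \textbf{height} $h_a(F)\in\NNZ$ is the maximal length of such a sequence.
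\end{defi}

The members of a descending sequence are distinct variables of $F$. Whether $h_a(F)\le h$ holds can be tested in time $\ell(F)^{O(h+1)}$, by trying all sequences of length $h+1$. The analysis of the algorithm uses the height only through the following lemma.

\begin{lem}\label{lem:useheight}
  Let $h:=h_a(F)$.
  \begin{enumerate}
  \item If $G_j\sse F-\set{w_1,\dots,w_{j-1}}$ and $g_{G_j}(w_j)>0$ for $1\le j\le m$, then $m\le h$.
  \item If $G\sse F$ and $g_G(U)>0$, then $h\ge1$, and some $w\in U$ has $g_G(w)\ge g_G(U)/h$.
  \end{enumerate}
\end{lem}
\begin{prf}
In Part 1 the sequence is $a$-descending, by Lemma \ref{lem:loss}, Part 2. For Part 2 start with $S=\es$, and add to $S$ some $w\in U$ with $g_{G-S}(w)>0$ as long as there is one. At the end $\abs S\le h$ by Part 1, and $g_{G-S}(U)=0$ by subadditivity. Hence $g_G(U)=g_G(S)\le\sum_{w\in S}g_G(w)$.
\end{prf}

\begin{lem}\label{lem:basic}
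  The height has the following properties.
  \begin{enumerate}
  \item $h_{a+1}(F)\le h_a(F)$, and $h_a(G)\le h_a(F)$ for $G\sse F$.
  \item If $F$ does not contain the empty clause, then $h_a(F)=0$ iff $\delta^*(F)\le a$.
  \item If $n(F)>0$ and $a=\delta(F)-\sigma(F)$, then $h_a(F)\le1$.
  \item If $F'$ arises from $F$ by adding any number of clauses, each of which misses at most $t$ variables of $F'$, then $h_a(F')\le h_a(F)+t+1$.
  \end{enumerate}
\end{lem}
\begin{prf}
Part 1 follows from the definition and Lemma \ref{lem:useheight}, Part 1. In Part 2 we have $g_F(\var(F))=\nu(F)$, so Lemma \ref{lem:useheight}, Part 2 applies if $\delta^*(F)>a$; the other direction is trivial. In Part 3, Lemma \ref{lem:proper} gives $\delta^*(F-\set w)\le a$ for all $w\in\var(F)$. In Part 4, the first $t+1$ members of a descending sequence delete all added clauses, and the remaining members are descending for a subset of $F$.
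\end{prf}

The empty clause makes $F$ trivially unsatisfiable, and we disregarded it when describing $h_a=0$ in the introduction. It is allowed in everything that follows.

\begin{examp}
  The clause-set $A_n$ of all $2^n$ full clauses over $n\ge1$ variables has $\delta^*(A_n)=2^n-n$ and $h_0(A_n)=1$. The union of $m$ variable-disjoint copies of $A_n$ has $h_0=m$, while $\delta-\sigma=(m-1)(2^n-n)$. So already for $h_0=2$ the parameter $\delta-\sigma$ is unbounded.
\end{examp}

\section{The search tree}
\label{sec:tree}

We define a search tree $T(F,a)$ and show that it preserves satisfiability. Then we prove the central inequality, which bounds the deficiency at its inner nodes.

\subsection{Nodes and rules}

A node is a pair $(\vp,H)$, where $\vp$ is a partial assignment and $H\sse\var(\vp)$ is the set of variables which received their second value. The root has empty $\vp$ and $H$. With a node we associate:
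\begin{itemize}
\item the set $U:=\var(F)\sm\var(\vp)$ of unassigned variables;
\item the number $r:=\abs{\var(\vp)\sm H}$ of first values;
\item the set $O\sse F$ of \textbf{open} clauses, those not satisfied by $\vp$;
\item for $v\in H$, the set $K_v\sse F$ of clauses \textbf{critical} for $v$: they have exactly one true literal under $\vp$, and its variable is $v$;
\item the set $L:=O\cup\bigcup_{v\in H}K_v$ of \textbf{live} clauses (a disjoint union);
\item the numbers $d:=\delta^*_U(O)=\delta^*(\vp*F)$ and $\Psi:=g_L(U)$.
\end{itemize}
Note that $O$, $K_v$ and $L$ consist of original clauses of $F$, with no literals removed. Primed letters will denote the corresponding objects at a child.

Let $O^*$ be the largest subset of $O$ with $\delta_U(O^*)=d$ (Lemma \ref{lem:supermod}). A variable $w\in U$ is \textbf{free} if $w\notin\var(O^*)$. This is equivalent to $\delta^*_{U\sm\set w}(O)=d$, and so can be tested in polynomial time.

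\begin{defi}\label{def:tree}
  At each node of $T(F,a)$ the first applicable rule of the following list is used.
  \begin{enumerate}
  \item If $\vp$ falsifies a clause, the node is a \textbf{conflict leaf}.
  \item If $\delta^*_U(O\cup K_v)=d$ for some $v\in H$, the node is a \textbf{dominated leaf}.
  \item If $d\le a+r$, the node is an \textbf{output leaf}.
  \item If there is a free variable $w$ with $g_L(w)>0$, select one. The node is \textbf{forced}, and has only a first child.
  \item Otherwise select $w\in U$ with maximal $g_L(w)$. The node is \textbf{branching}, and has a first and a second child.
  \end{enumerate}
  In Rules 4 and 5 choose the literal $x\in\set{w,\ol w}$ so that $\nu(L\sm L_x)\le\nu(L\sm L_{\ol x})$. The \textbf{first child} sets $x$ to true and keeps $H$. The \textbf{second child} sets $x$ to false and adds $w$ to $H$.
\end{defi}

If $U=\es$, then one of the first three rules applies, so the tree is well-defined. Each node is processed in polynomial time, and the height need not be known. We speak of \emph{first edges} and \emph{second edges}.

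Along a first edge we have $L'=L\sm L_x$. Along a second edge the open clauses containing $\ol x$ become the critical clauses of $w$, and $L'$ arises from $L$ by deleting the previously critical clauses containing $\ol x$. In both cases $L'\sse L$, and all deleted clauses contain the selected variable.

\subsection{Correctness}

\begin{lem}\label{lem:correct}
  $F$ is satisfiable iff $\vp*F$ is satisfiable for some output leaf $(\vp,H)$.
\end{lem}
\begin{prf}
One direction is trivial. Call a node satisfiable if $\vp*F$ is, and assume that the root is satisfiable.

The child of a satisfiable forced node is satisfiable. Indeed, adding the unit clause $\set x$ to $\vp*F$ does not raise $\delta^*$, because no subset of deficiency $d$ contains the free variable $w$. So Lemma \ref{lem:extend} applies.

Thus we can descend through satisfiable nodes, taking the first child whenever it is satisfiable, until we reach a leaf $(\vp,H)$. This is not a conflict leaf. Suppose it is dominated, due to $v\in H$. Apply Lemma \ref{lem:extend} to $O\sse O\cup K_v$, with all literals of assigned variables removed. We obtain an assignment $\psi$ to $U$ which by itself satisfies $O\cup K_v$. Every other clause of $F$ has a literal which is true under $\vp$ and whose variable is not $v$. So $\vp\cup\psi$ still satisfies $F$ after flipping $v$. The flipped assignment extends the first child of the node at which $v$ was selected. But we took the second child there, a contradiction. Hence we have reached an output leaf.
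\end{prf}

\subsection{Critical clauses bound the deficiency}

Assigning a variable can raise $\delta^*$ by one. In the following bound only the first values are charged in this way, however large $H$ is.

\begin{lem}\label{lem:key}
  At every inner node we have $1\le d-a-r\le\Psi$.
\end{lem}
\begin{prf}
The lower bound holds since Rule 3 does not apply. Let $B:=L-U$ be the set of live clauses without unassigned variables. As there is no conflict, they are all critical. Let $b$ be the number of $v\in H$ with $K_v\cap B\ne\es$. Matching each such $v$ to a clause of $K_v\cap B$ shows $\delta^*(B)\le\abs B-b$.

For every $v\in H$ we have
\[
  \delta^*_U(O\cup K_v)-d\ge\max(1,\abs{K_v\cap B}),
\]
since Rule 2 does not apply, and since each clause without variables from $U$ raises $\delta^*_U$ by one. The sets $K_v$ are pairwise disjoint, so by supermodularity these increments add up:
\[
  \delta^*_U(L)\ge d+\abs B+(\abs H-b)\ge d+\abs H+\delta^*(B).
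\]
On the other hand $\delta^*_U(L)\le\delta^*(L)+\abs{\var(\vp)}=\delta^*(L)+\abs H+r$. Therefore
\[
  d-r\le\delta^*(L)-\delta^*(B)\le\nu(L)+a-\nu(B)=\Psi+a .
\]
\end{prf}

\section{The size of the tree}
\label{sec:size}

Second edges are controlled by a potential (Subsection \ref{sec:second}), and first edges by the height (Subsection \ref{sec:first}). Subsection \ref{sec:count} combines the two estimates. Let
\[
  n:=n(F),\quad h:=h_a(F),\quad k:=\max(\delta^*(F)-a,1),\quad R:=3h\,(\lfloor\log_2k\rfloor+1),
\]
so that $2^R\le(2k)^{3h}$.

\begin{defi}\label{def:potential}
  For an inner node with selected variable $w$ and literal $x$ we define
  \begin{itemize}
  \item the \textbf{potential} $P:=\Psi+(d-a-r)$;
  \item the \textbf{gain} $q:=\nu(L)-\nu(L\sm L_x)$;
  \item the \textbf{remainder} $p:=\nu(L\sm L_x)-\nu(L-\set w)$.
  \end{itemize}
  We also attribute $p$ and $q$ to the first edge leaving the node.
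\end{defi}

So $p+q=g_L(w)$. The sets $L\sm L_x$ and $L\sm L_{\ol x}$ have union $L$ and intersection $L-\set w$. Supermodularity and the choice of $x$ thus give
\begin{equation}\label{eq:pq}
  0\le p\le\nu(L)-\nu(L\sm L_{\ol x})\le q\le k .
\end{equation}
By Lemma \ref{lem:key} we have $2\le P\le2\Psi\le2k$. At a branching node, Lemma \ref{lem:useheight}, Part 2 yields $\Psi\le h\,(p+q)$, and so
\begin{equation}\label{eq:Pq}
  P\le4hq .
\end{equation}
In particular $q\ge1$ at branching nodes. At forced nodes $q\ge1$ holds as well, since $p+q>0$.

\subsection{Second edges}
\label{sec:second}

If the first child leaves a large remainder, then the second child makes progress.

\begin{lem}\label{lem:second}
  Consider an edge between two inner nodes, with potential $P$ at the parent and $P'$ at the child.
  \begin{enumerate}
  \item $P'\le P$.
  \item If it is a second edge and the child is branching, then $P-P'\ge p-1$, where $p$ is the remainder at the parent.
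  \end{enumerate}
\end{lem}
\begin{prf}
All clauses of $L\sm L'$ contain $w\in U$, so $L'-U=L-U$, and
\begin{equation}\label{eq:Psi}
  \Psi'=g_{L'}(U')\le g_{L'}(U)=\Psi-(\nu(L)-\nu(L'))\le\Psi .
\end{equation}
Furthermore $\delta^*_{U'}(O)\le d+1$. For a first edge we get $d'\le d+1$ and $r'=r+1$, whence $P'\le P$. For a second edge we have $r'=r$ and $O=O'\cup A$, where $A:=K'_w=O_{\ol x}$. The child is not dominated, so $d'<\delta^*_{U'}(O)\le d+1$. Thus $d'\le d$, and again $P'\le P$.

For Part 2 let $Z$ be the set of free variables at the child, and let $A_1:=A-Z$. Rule 4 does not apply at the child, so $g_{L'}(Z)=0$ by subadditivity. Deleting the clauses of $A\sm A_1$, which all meet $Z$, therefore does not lower $\nu(L')$. Since $L\sm L_{\ol x}=L'\sm A$, we obtain
\[
  \nu(L\sm L_{\ol x})\ge\nu(L')-\abs{A_1}.
\]
All variables from $U'$ occurring in $A_1$ lie in $\var((O')^*)$, and so
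\[
  d'+\abs{A_1}=\delta_{U'}((O')^*\cup A_1)\le\delta^*_{U'}(O)\le d+1 .
\]
With \eqref{eq:pq} and \eqref{eq:Psi} we conclude
\[
  p\le\nu(L)-\nu(L')+\abs{A_1}\le(\Psi-\Psi')+(d-d')+1=P-P'+1 .
\]
\end{prf}

\subsection{First edges}
\label{sec:first}

A path has only $O(h)$ first edges at any given scale.

\begin{lem}\label{lem:first}
  For every $t>0$, a path from the root has at most $3h$ first edges with $p\le2t$ and $q\ge t$.
\end{lem}
\begin{prf}
Number these edges $1,\dots,m$ along the path. Let edge $j$ have variable $w_j$, remainder $p_j$ and gain $q_j$. Let $L_j$ and $L'_j$ be the live clauses before and after it, so that $L_1\supseteq L_1'\supseteq L_2\supseteq\cdots$. Put $S_0:=\es$, $D_0:=0$, and
\[
  S_j:=\set{w_1,\dots,w_j},\qquad D_j:=g_{L'_j}(S_j),\qquad \varepsilon_j:=g_{L_j-S_{j-1}}(w_j).
\]
The clauses deleted by edge $j$ contain $w_j$, and so $L'_j-S_j=L_j-S_j$. By Lemma \ref{lem:loss},
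\[
  D_j=g_{L_j}(S_j)-q_j=g_{L_j}(S_{j-1})+\varepsilon_j-q_j\le D_{j-1}+\varepsilon_j-q_j ,
\]
and $\varepsilon_j\le g_{L_j}(w_j)=p_j+q_j$. Thus always $D_j\le D_{j-1}+2t$, while $D_j\le D_{j-1}-t$ if $\varepsilon_j=0$.

Lemma \ref{lem:useheight}, Part 1, applied to the subsequence of the $j$ with $\varepsilon_j>0$, shows that there are at most $h$ such indices. Since $D_m\ge0$, there are at most $2h$ others.
\end{prf}

\begin{corol}\label{cor:first}
  For the first edges on a path from the root the following holds.
  \begin{enumerate}
  \item There are at most $R$ of them.
  \item At most $3h$ of them have $p\le1$.
  \item The product of $q/p$ over those with $p\ge1$ is at most $2^R$.
  \end{enumerate}
\end{corol}
\begin{prf}
Part 2 follows from the case $t=1$ of Lemma \ref{lem:first}. For a first edge $e$ let $m(e)$ be the number of $i\in\NNZ$ with $p/2\le2^i\le q$. Since $q\le k$, summing Lemma \ref{lem:first} over $t=2^i\le k$ gives $\sum_em(e)\le R$.

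The largest $i$ with $2^i\le q$ is always counted, because $p\le q<2^{i+1}$. So $m(e)\ge1$, which gives Part 1. If $p\ge1$, then the least counted index $i_0$ satisfies $2^{i_0}\le p$, while $q<2^{i_0+m(e)}$. So $q/p<2^{m(e)}$, which gives Part 3.
\end{prf}

\subsection{Counting the nodes}
\label{sec:count}

\begin{lem}\label{lem:size}
  $T(F,a)$ has at most $(n+1)^{3h+1}(2k)^{25h}$ nodes.
\end{lem}
\begin{prf}
We may assume that the root is an inner node, so that $n,h\ge1$. Removing all first edges splits the tree into paths, which we call \emph{runs}. A run $u_1,\dots,u_m$ has $m\le n+1$. Its nodes $u_1,\dots,u_{m-1}$ are branching, and $u_m$ is forced or a leaf. For inner $u_j$ we write $P_j,p_j,q_j$ for its values, and give the first edge leaving $u_j$ the weight
\[
  \omega_j:=\begin{cases}
    1/4 & \text{if } j\ge m-1,\\
    1/(4n) & \text{if } j\le m-2 \text{ and } p_j\le1,\\
    (P_j^h-P_{j+1}^h)/(4P_1^h) & \text{if } j\le m-2 \text{ and } p_j\ge2.
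  \end{cases}
\]
The potential is positive and non-increasing along the inner nodes of the run. So the weights of the edges leaving the run have sum at most $\frac12+\frac14+\frac14=1$.

In the third case, Lemma \ref{lem:second} gives $P_j-P_{j+1}\ge p_j/2$. With \eqref{eq:Pq} and $p_j\le q_j$ we get
\[
  \Bigl(\frac{P_{j+1}}{P_j}\Bigr)^h\le\Bigl(1-\frac{p_j}{8hq_j}\Bigr)^h\le e^{-p_j/(8q_j)}\le1-\frac{p_j}{16q_j}.
\]
Hence in all three cases
\begin{equation}\label{eq:weight}
  \omega_j\ge\frac1{64}\Bigl(\frac{P_j}{P_1}\Bigr)^h\cdot
  \begin{cases} 1/n & \text{if } p_j\le1,\\ p_j/q_j & \text{if } p_j\ge2.\end{cases}
\end{equation}

Let the \emph{depth} of a run be the number of first edges on the path from the root to it, and let its \emph{mass} be the product of their weights. By induction on the depth, the runs of any fixed depth have total mass at most $1$.

We now multiply \eqref{eq:weight} along such a path. By Lemma \ref{lem:second}, Part 1, the potential at the start of a run is at most the potential at the node from which the run was entered. So the ratios $P_j/P_1$ telescope, and their product is at least $1/(2k)$. By Corollary \ref{cor:first}, every run has mass at least
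\[
  64^{-R}\cdot(2k)^{-h}\cdot n^{-3h}\cdot2^{-R}\ \ge\ n^{-3h}(2k)^{-22h}.
\]
There are at most $R+1\le2^R\le(2k)^{3h}$ depths. So there are at most $n^{3h}(2k)^{25h}$ runs, each with at most $n+1$ nodes.
\end{prf}

We have not tried to optimise the constants. The outcome is a reduction to small deficiency, which is independent of the algorithm used afterwards.

\begin{thm}\label{thm:reduction}
  Given a clause-set $F$ and $a\in\NNZ$, let $h:=h_a(F)$ and $k:=\max(\delta^*(F)-a,1)$. In time $\ell(F)^{O(h+1)}$ one can compute a list of partial assignments $\vp$, each with
  \[
    \delta^*(\vp*F)\le a+3h\log_2(2k),
  \]
  such that $F$ is satisfiable iff one of the $\vp*F$ is satisfiable.
\end{thm}
\begin{prf}
List the output leaves of $T(F,a)$. The time bound follows from Lemma \ref{lem:size} and $n,k<\ell(F)$, and the equivalence is Lemma \ref{lem:correct}. At an output leaf we have $d\le a+r$, where $r\le R$ by Corollary \ref{cor:first}.
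\end{prf}

We obtain the main result.

\begin{thm}\label{thm:main}
  Given a clause-set $F$ and $a\in\NNZ$, one can decide whether $F$ is satisfiable, and find a satisfying assignment if there is one, in deterministic time $2^a\cdot\ell(F)^{O(h_a(F)+1)}$. The implied constant is absolute.
\end{thm}
\begin{prf}
Apply Theorem \ref{thm:szeider} to each $\vp*F$ from Theorem \ref{thm:reduction}. Each call takes time $2^a(2k)^{3h}\ell(F)^{O(1)}$.
\end{prf}

\section{Applications}
\label{sec:applications}

\subsection{Deficiency minus surplus, and lean kernels}

\begin{thm}\label{thm:surplus}
  For clause-sets $F$ with $n(F)>0$, satisfiability can be decided, and a satisfying assignment found if there is one, in time $2^{\delta(F)-\sigma(F)}\ell(F)^{O(1)}$. In particular this takes polynomial time if $\sigma(F)=\delta(F)$.
\end{thm}
\begin{prf}
By Theorem \ref{thm:main} and Lemma \ref{lem:basic}, Part 3.
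\end{prf}

The autarkies of $F$ with variable set $V$ are the assignments to $V$ which satisfy $F[V]$. So we get an autarky reduction which applies to arbitrary clause-sets.

\begin{corol}\label{cor:surplusautarky}
  Given any $F$ with $n(F)>0$ and a set $V$ attaining its surplus, one can in polynomial time find an autarky with variable set $V$, or determine that there is none.
\end{corol}

For bounded height we can find a largest autarky.

\begin{thm}\label{thm:kernel}
  Given $F$ and $a\in\NNZ$, the following tasks can be done in time $2^a\ell(F)^{O(h_a(F)+1)}$:
  \begin{enumerate}
  \item deciding $F\in\Musat$, and finding a minimally unsatisfiable subset if $F$ is unsatisfiable;
  \item computing the lean kernel of $F$, and an autarky satisfying all other clauses.
  \end{enumerate}
\end{thm}
\begin{prf}
Part 1 needs $O(c(F)+1)$ satisfiability tests on subsets of $F$, whose height is at most $h_a(F)$ by Lemma \ref{lem:basic}.

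For Part 2 we use the usual procedure of crossing out variables (compare \cite{Ku03}). We maintain a set $V$, initially $\var(F)$, which contains the variables of every autarky of $F$. If $F[V]$ is satisfiable, then a satisfying assignment to $V$ is the required autarky, and $F-V$ is the lean kernel. Otherwise find a minimally unsatisfiable $G\sse F[V]$. It has a variable, since $F[V]$ has no empty clause. As $G$ is lean, no autarky of $F$ assigns a variable of $G$. So we may continue with $V':=V\sm\var(G)$.

It remains to see that the height does not rise. Let $E:=F[V]$, so that $F[V']=E[V']$. Let $E_0:=E-V'\supseteq G$ and $b:=\delta(E_0)\ge\delta(G)\ge1$. Since $\delta(G)=\delta^*(G)$, supermodularity gives $\delta(B\cup G)\ge\delta(B)$ for all $B\sse E$. Hence also $\delta(B\cup E_0)\ge\delta(B)$, as $\var(E_0)=\var(G)$. For $B\supseteq E_0$ we have $\delta(B)=b+\delta(B[V'])$. It follows that
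\[
  \delta^*(E-S)=b+\delta^*(E[V']-S)\quad\text{for all } S\sse V'.
\]
Therefore $h_a(F[V'])\le h_{a+b}(E)\le h_a(E)$.
\end{prf}

By Lemma \ref{lem:basic}, Part 4, excluding known solutions by full clauses raises the height by at most one. So for fixed $a$ and bounded $h_a$, the satisfying assignments can also be listed in incremental polynomial time.

\subsection{Finding the autarky}

Corollary \ref{cor:surplusautarky}, together with the existence statement \cite[Corollary 4.2]{KZ11}, already proves the conjecture of Kullmann and Zhao. Under their degree assumption, however, no backtracking is needed. The following argument proves existence and finds the autarky at the same time.

\begin{lem}\label{lem:greedy}
  Consider a clause-set $F$, a finite non-empty set $V\supseteq\var(F)$ of variables, $k:=c(F)-\abs V$, and $e\in\NNZ$. Assume:
  \begin{enumerate}
  \item[(i)] $\abs{\Gamma_F(W)}\ge\abs W+k$ for all $\es\ne W\sse V$;
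  \item[(ii)] every $v\in V$ occurs in at least $k+e$ clauses;
  \item[(iii)] $k+e<2^e$.
  \end{enumerate}
  Then $F$ is satisfiable, and a satisfying assignment can be found in polynomial time.
\end{lem}
\begin{prf}
We use induction on $\abs V$. As in Lemma \ref{lem:proper}, (i) implies $\delta(G)\le0$ for all $G\sse F$ with $\var(G)\ne V$. If $k\le0$, then $\delta^*(F)=0$, and a matching satisfies $F$. So let $k\ge1$. Then $e\ge2$ by (iii), and $\abs V\ge2$ by (ii).

Suppose that equality holds in (i) for some $\es\ne W\subsetneq V$. Then $F[W]$ and $W$ satisfy the assumptions with the same $k,e$, and we satisfy $F[W]$ by induction. The remaining clauses have $\delta^*(F-W)=0$, and we satisfy them by a matching.

Otherwise take any $v\in V$, and set to true a literal of $v$ which occurs in $s\ge(k+e)/2$ clauses. The resulting clause-set, with variable set $V\sm\set v$, has $k'=k-s+1$. Let $e':=e-1$. Condition (i) holds, since it was strict for all proper subsets of $V$ and only $s$ clauses were removed. Condition (ii) holds since $k'+e'=k+e-s$. Finally $k'+e'\le(k+e)/2<2^{e'}$, which is (iii).

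Each step takes polynomial time and makes one recursive call, with fewer variables.
\end{prf}

\begin{thm}\label{thm:autarky}
  If $n(F)>0$, $\sigma(F)\ge1$ and $\mvd(F)>\nM(\sigma(F))$, then $F$ has a non-trivial autarky, and one can be found in polynomial time.
\end{thm}
\begin{prf}
Let $k:=\sigma(F)$, and choose $e$ with $2^{e-1}\le\nM(k)\le2^e-2$. Exactly $e-1$ positive numbers of the form $2^j-1$ lie below $\nM(k)$, and so $k+e=\nM(k)+1<2^e$. Compute a set $V$ attaining the surplus, and apply Lemma \ref{lem:greedy} to $F[V]$ and $V$.
\end{prf}

For $\sigma(F)\le0$ the same lemma, with $e=0$, also yields a non-trivial autarky. So we recover, without saturation, the theorem of \cite{KZ11} that lean clause-sets with $n(F)>0$ satisfy $\sigma(F)\ge1$ and $\mvd(F)\le\nM(\sigma(F))$.

\subsection{High degrees and many full clauses}

\begin{thm}\label{thm:mu}
  For clause-sets $F$ with $n(F)>0$, whether $F\in\Musat$ holds can be decided in time $2^{\max(\delta(F)-\mvd(F),\,0)}\,\ell(F)^{O(1)}$. The same bound holds with $\nfc(F)$ in place of $\mvd(F)$.
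\end{thm}
\begin{prf}
We have $\nM(k)\le k+1+\log_2k$ for $k\in\NN$ (\cite[Corollary 3.9]{KZ11}). Every $F\in\Musat$ is lean, and therefore satisfies
\[
  \delta(F)-\sigma(F)\le\delta(F)-\mvd(F)+1+\log_2c(F).
\]
Reject the input if this inequality fails. Otherwise apply Theorem \ref{thm:kernel} with $a=\delta(F)-\sigma(F)$, where $h_a(F)\le1$. The last assertion follows from $\nfc(F)\le\mvd(F)$.
\end{prf}

So $\set{F\in\Musat : n(F)>0,\ \mvd(F)\ge\delta(F)}$ is decidable in polynomial time. By the lower bound $S_2(k)\ge k+1$ of \cite{KZ15}, this class contains every clause-set attaining one of the four fundamental quantities, for every deficiency $k$.

For SAT itself the surplus cannot be replaced by the minimum degree, unless $\mathrm P=\mathrm{NP}$. Adding $t\ge1$ new variables and $t$ copies of a full clause to any $F$ preserves satisfiability and deficiency, and makes $\mvd\ge t$.

\subsection{The exponent must depend on the height}

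\begin{thm}\label{thm:hard}
  SAT parameterised by $h_0(F)$ is $\mathrm W[1]$-hard. So unless $\mathrm{FPT}=\mathrm W[1]$, there is no algorithm with running time $f(h_0(F))\,\ell(F)^{O(1)}$ for a computable function $f$.
\end{thm}
\begin{prf}
We use the standard binary encoding of the clique problem, which is W[1]-hard (\cite{DF95}). Consider a graph and a clique size $m\ge2$. By adding isolated vertices we may assume that the vertex set is $\set{0,1}^t$ with $t\ge1$. Take disjoint blocks $X_1,\dots,X_m$ of $t$ variables each. For $i<j$ and every ordered pair $(u,v)$ of equal or non-adjacent vertices, let $F$ contain the clause with variables $X_i\cup X_j$ which is falsified exactly by $X_i=u$, $X_j=v$.

$F$ has polynomial size, and it is satisfiable iff the graph has a clique of size $m$. All variables of a block occur in the same clauses. So a descending sequence contains at most one variable from each block, and $h_0(F)\le m$.
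\end{prf}

\section{Conclusion and Outlook}
\label{sec:conclusion}

We have placed the clause-sets of bounded maximal deficiency at the bottom of a hierarchy of polynomial-time classes. The next level already contains all clause-sets with $\sigma=\delta$, and every level absorbs arbitrarily many full clauses added to the level below.

Our algorithm discards dominated branches, which is not a resolution step. This leaves open how hard its inputs are for resolution.
\begin{quest}
  Does every unsatisfiable $F$ with $\sigma(F)=\delta(F)$ have a resolution refutation of polynomial size?
\end{quest}

The factor $n^{3h}$ in the proof of Lemma \ref{lem:size} comes only from the first edges with remainder at most $1$, and Theorem \ref{thm:hard} does not require it.
\begin{quest}
  Can SAT be decided in time $(2+\delta^*(F))^{O(h_0(F))}\,\ell(F)^{O(1)}$?
\end{quest}

Finally, \cite{KZ11,KZ15} ask for a theory of non-boolean clause-sets, with a view to covering systems of the integers. One obstacle named in \cite{KZ11} is that saturation is not available there. None of our proofs uses saturation, and so it seems worthwhile to carry Theorems \ref{thm:main} and \ref{thm:autarky} over to arbitrary finite domains.

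\end{document}
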